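\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Stochastic Perron's method without the lattice property]{Stochastic Perron's method without the lattice property: a short proof for obstacle problems and Dynkin games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Perron's method, viscosity solutions, Dynkin games, double obstacle problem}
\subjclass[2020]{Primary 60G40, 60H30; Secondary 35D40, 35R35}

\begin{abstract}
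We give a short proof of the theorem of Bayraktar and S\^{\i}rbu that the infimum of the stochastic super-solutions of a double obstacle problem is a viscosity sub-solution, and symmetrically for the supremum of the stochastic sub-solutions. The idea is to add a small constant whenever a minimum is taken. One elementary lemma then replaces the lattice property of super-solutions and all the pasting arguments. No monotone approximating sequence is needed, and the terminal condition follows from an explicit barrier. In each half of the theorem, one obstacle may now be merely Borel measurable. The verification theorem for the Dynkin game follows from the same lemma.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{BS14}, Bayraktar and S\^{\i}rbu enclose the lower and upper values of a Dynkin game between two Perron envelopes, built from continuous functions that are sub- or super-martingales along the diffusion until they meet an obstacle. Their main result, \cite[Theorem 2.1]{BS14}, says that these envelopes are viscosity semi-solutions of the double obstacle problem. Viscosity comparison then solves the game, with no appeal to uniqueness in law or to the Markov property. The method originates in \cite{BS12}, and its notion of stochastic solution in \cite{SV}. For strong Markov processes, a related description of the value by super- and sub-harmonic functions is due to Peskir \cite{Peskir}.

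This note gives a simpler proof of that theorem. The difficulty is that a super-solution $v$ is known to be a super-martingale only on its own continuation region $\{v<u\}$, where $u$ is the upper obstacle. When several super-solutions are combined, one has to switch among them, and the switching times may accumulate. The proof in \cite{BS14}, which is the only one we know of, has four stages.

1. The super-solutions are shown to be closed under minima (the \emph{lattice property}), by analyzing the accumulation of the switching times.

2. A countable selection result from \cite{BS12} and a Dini argument give one super-solution that is close enough to the envelope.

3. A test function is pasted into it. This takes the switching argument again, and a further concatenation over the crossings of an annulus.

4. The approximation and the pasting are repeated at the terminal time.

The pasting was simplified for control problems in \cite{BS13}. There the martingale inequalities hold up to the horizon, so the difficulty above is absent. The lattice property, the monotone sequence and the Dini argument are kept in \cite{BS13} and in later work such as \cite{Rokhlin,Sirbu}.

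Our observation is that \emph{Perron's argument does not need the exact minimum}. It only needs a competitor lying below the envelope at one point, so we can afford to use
\[
w=\eps+\min\{\varphi-2\eps,\,v_1,\dots,v_n\},
\]
where $\varphi$ is the test function and the super-solutions $v_i$ come from a finite cover. On $\{w<u\}$, each $v_i$ that is within $\eps$ of the minimum is automatically below $u$. It is therefore enough to switch when one of the functions has moved by $\eps/2$, and a continuous path allows this only finitely many times. This is Lemma \ref{lem:min}. With it, the first stage disappears, the second is the choice of a finite subcover, and the third reduces to two inclusions of sets. The fourth is replaced by a single smooth super-solution. The argument also proves more: the semi-continuity of $u$ is not used for the upper envelope, although the lattice property can fail without it (Remark \ref{rem:cantor}).

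The other ingredients are known. Lowering a test function is Ishii's argument \cite{Ishii}, and barriers are the classical way to obtain boundary values in Perron's method; see \cite[Section 4]{CIL}. Following whichever function is extremal at a stopping time is done in \cite{BS13,BS14}. Finite subcovers are used in \cite[Lemma 2]{Rokhlin} to construct the monotone sequence. Partitioning a path by its oscillation is a standard device in stochastic integration; see \cite{Karandikar}. The proofs below use no result from these papers, and rely only on It\^o's formula and basic martingale theory.

\section{The set-up and main results}

The framework is that of \cite{BS14}. Let $T>0$, and give $Q:=[0,T]\times\R^d$ its relative topology. Let $b:Q\to\R^d$ and $\sigma:Q\to\R^{d\times d'}$ be continuous. For every $(s,x)\in Q$ we are given a non-exploding weak solution $X^{s,x}$ of
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\quad s\le t\le T,\qquad X_s=x,
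\]
on its own stochastic basis satisfying the usual conditions. No relation is assumed between the solutions for different starting points. We write $Z_t:=(t,X^{s,x}_t)$, and $\cT^{s,x}$ for the set of stopping times with values in $[s,T]$. The index $(s,x)$ is dropped from expectations and filtrations, and the infimum of an empty set of times is $T$.

The obstacles $l,u:Q\to\R$ and the terminal pay-off $g:\R^d\to\R$ are Borel functions such that, for some constant $M>0$,
\[
|l|,|u|,|g|\le M,\qquad l\le u,\qquad l(T,\cdot)\le g\le u(T,\cdot).
\]
If the maximizer stops at $\tau\in\cT^{s,x}$ and the minimizer at $\rho\in\cT^{s,x}$, the expected pay-off is
\[
J(s,x,\tau,\rho):=\E\big[1_{\{\tau<\rho\}}l(Z_\tau)+1_{\{\rho\le\tau,\ \rho<T\}}u(Z_\rho)+1_{\{\tau=\rho=T\}}g(X^{s,x}_T)\big].
\]
The lower and upper values are $v_*:=\sup_\tau\inf_\rho J$ and $v^*:=\inf_\rho\sup_\tau J$. Put
\begin{align*}
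\cL\varphi&:=\varphi_t+\langle b,\nabla_x\varphi\rangle+\tfrac12\operatorname{Tr}(\sigma\sigma^{\top}\nabla_x^2\varphi),\\
F[\varphi]&:=\max\{\varphi-u,\min\{-\cL\varphi,\varphi-l\}\}
=\min\{\varphi-l,\max\{-\cL\varphi,\varphi-u\}\}.
\end{align*}
The double obstacle problem is
\begin{equation}\label{pde}
F[v]=0\ \text{ on }[0,T)\times\R^d,\qquad v(T,\cdot)=g.
\end{equation}
An upper semi-continuous (USC) function $v$ on $Q$ is a \emph{viscosity sub-solution} of \eqref{pde} if $v(T,\cdot)\le g$, and $F[\varphi](z_0)\le0$ whenever $\varphi\in C^{1,2}(Q)$ and $v-\varphi$ has a local maximum equal to zero at $z_0\in[0,T)\times\R^d$. Lower semi-continuous (LSC) \emph{super-solutions} are defined with minima and the opposite inequalities. A \emph{solution} is both.

\subsection{Stochastic Perron's method}

It is convenient to have a name for the super-martingale property on a set.

\begin{Definition}\label{def:harm}
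A bounded continuous function $h:Q\to\R$ is \emph{super-harmonic on} $D\subset Q$ if
\begin{equation}\label{super}
\E[h(Z_{\tau_2})\,|\,\cF_{\tau_1}]\le h(Z_{\tau_1})\quad\text{a.s.}
\end{equation}
for all $(s,x)\in Q$ and all $\tau_1\le\tau_2$ in $\cT^{s,x}$ such that, almost surely, $Z_t\in D$ for $\tau_1\le t<\tau_2$. It is \emph{sub-harmonic on} $D$ if $-h$ is super-harmonic on $D$.
\end{Definition}

The property passes to subsets of $D$. Moreover, for bounded $\psi\in C^{1,2}(Q)$,
\begin{equation}\label{ito}
\cL\psi\le0\text{ on }D\quad\Longrightarrow\quad\psi\text{ is super-harmonic on }D.
\end{equation}
Indeed, by It\^o's formula $\psi(Z_{t\wedge\tau_2})-\psi(Z_{t\wedge\tau_1})$ is a local super-martingale. It is bounded, hence a super-martingale, and optional sampling gives \eqref{super}.

\begin{Definition}\label{def:semi}
Let $v:Q\to\R$ be bounded and continuous.
\begin{enumerate}
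\item We call $v$ a \emph{stochastic super-solution}, and write $v\in\cV^+$, if $v\ge l$, $v(T,\cdot)\ge g$, and $v$ is super-harmonic on $\{v<u\}$.
\item We call $v$ a \emph{stochastic sub-solution}, and write $v\in\cV^-$, if $v\le u$, $v(T,\cdot)\le g$, and $v$ is sub-harmonic on $\{v>l\}$.
\end{enumerate}
\end{Definition}

\begin{Remark}
These are exactly the classes of \cite[Definitions 2.1 and 2.2]{BS14}. To see this, set
\begin{align*}
\rho^+(v,\tau_1)&:=\inf\{t\in[\tau_1,T]: v(Z_t)\ge u(Z_t)\},\\
\tau^-(v,\tau_1)&:=\inf\{t\in[\tau_1,T]: v(Z_t)\le l(Z_t)\}.
\end{align*}
The definition of $\cV^+$ in \cite{BS14} asks for \eqref{super} between $\tau_1$ and $\tau_2\wedge\rho^+(v,\tau_1)$, for all $\tau_1\le\tau_2$. This is our condition, because $Z$ stays in $\{v<u\}$ during $[\tau_1,\tau_2)$ if and only if $\tau_2\le\rho^+(v,\tau_1)$. The same goes for $\cV^-$ and $\tau^-$.
\end{Remark}

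The constants $M$ and $-M$ belong to $\cV^+$ and $\cV^-$, respectively. The envelopes
\[
v^+:=\inf_{v\in\cV^+}v,\qquad v^-:=\sup_{v\in\cV^-}v
\]
therefore satisfy $l\le v^+\le M$ and $-M\le v^-\le u$. As envelopes of continuous functions, $v^+$ is USC and $v^-$ is LSC.

\begin{Theorem}[Stochastic Perron's Method]\label{Perron}\leavevmode
\begin{enumerate}
\item If $l$ and $g$ are USC and
\begin{equation}\label{u}
\text{some }v\in\cV^+\text{ satisfies }v\le u,
\end{equation}
then $v^+$ is a bounded USC viscosity sub-solution of \eqref{pde}.
\item If $u$ and $g$ are LSC and
\begin{equation}\label{l}
\text{some }v\in\cV^-\text{ satisfies }v\ge l,
\end{equation}
then $v^-$ is a bounded LSC viscosity super-solution of \eqref{pde}.
\end{enumerate}
\end{Theorem}

\begin{Remark}
This is \cite[Theorem 2.1]{BS14} with two hypotheses removed: that $u$ is LSC in (i), and that $l$ is USC in (ii). As noted there, \eqref{u} and \eqref{l} hold for continuous obstacles, since then $u\in\cV^+$ and $l\in\cV^-$.
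\end{Remark}

Apart from \eqref{ito}, the only probabilistic argument in the proof is the following.

\begin{Lemma}\label{lem:min}
Let $h_0,\dots,h_n$ be bounded continuous functions on $Q$, let $\eps>0$ and $D\subset Q$, and put
\[
w:=\eps+\min_i h_i .
\]
If each $h_i$ is super-harmonic on $D\cap\{h_i<w\}$, then $w$ is super-harmonic on $D$.
\end{Lemma}

\begin{proof}
Suppose that $Z$ stays in $D$ during $[\tau_1,\tau_2)$. Define stopping times by $\gamma_0:=\tau_1$ and
\[
\gamma_{k+1}:=\tau_2\wedge\inf\big\{t\in[\gamma_k,T]:\max_i|h_i(Z_t)-h_i(Z_{\gamma_k})|\ge\eps/2\big\}.
\]
The paths $t\mapsto h_i(Z_t)$ are uniformly continuous, so almost surely $\gamma_k=\tau_2$ for all large $k$.

Fix $k$. The events $A_i:=\{w(Z_{\gamma_k})=\eps+h_i(Z_{\gamma_k})\}\in\cF_{\gamma_k}$ cover the sample space. On $A_i$, for $\gamma_k\le t<\gamma_{k+1}$,
\[
h_i(Z_t)<h_i(Z_{\gamma_k})+\eps/2=w(Z_{\gamma_k})-\eps/2<w(Z_t),
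\]
so that $Z_t\in D\cap\{h_i<w\}$. The hypothesis on $h_i$ thus applies between the stopping times $\gamma_k$ and $\gamma_{k+1}1_{A_i}+\gamma_k1_{A_i^c}$, and gives, on $A_i$,
\[
\E[w(Z_{\gamma_{k+1}})\,|\,\cF_{\gamma_k}]
\le\eps+\E[h_i(Z_{\gamma_{k+1}})\,|\,\cF_{\gamma_k}]
\le\eps+h_i(Z_{\gamma_k})=w(Z_{\gamma_k}).
\]
Hence $\E[w(Z_{\gamma_k})\,|\,\cF_{\tau_1}]\le w(Z_{\tau_1})$ for every $k$. Let $k\to\infty$ and use bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Perron}]
Part (ii) is part (i) for the data $(-u,-l,-g)$ in place of $(l,u,g)$, whose upper envelope is $-v^-$. We prove (i).

\medskip
\noindent\textbf{Step 1.} \emph{The viscosity inequality.}
Let $v^+-\varphi$ have a local maximum equal to zero at $z_0\in[0,T)\times\R^d$, and suppose that $F[\varphi](z_0)>0$. Since $v^+\le u$ by \eqref{u}, this forces
\[
\cL\varphi(z_0)<0\quad\text{and}\quad\varphi(z_0)>l(z_0).
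\]
We may assume that $\varphi>v^+$ on $Q\setminus\{z_0\}$ and that $\varphi=M+1$ outside a compact set $K$. To arrange this, replace $\varphi$ by $\chi\cdot(\varphi+|z-z_0|^4)+(1-\chi)(M+1)$, where $\chi:Q\to[0,1]$ is smooth, equals $1$ near $z_0$, and has compact support $K\subset\{\varphi\ge v^+\}$.

As $\cL\varphi$ is continuous and $l$ is USC, $z_0$ has an open neighborhood $B\subset[0,T)\times\R^d$ such that $\cL\varphi\le0$ on $B$ and $\inf_B(\varphi-l)>0$. The open sets $\{v<\varphi\}$, $v\in\cV^+$, cover the compact set $K\setminus B$. Let $v_1,\dots,v_n\in\cV^+$ be the functions of a finite subcover together with the constant $M$. The continuous function $\varphi-\min_iv_i$ is then positive on $K\setminus B$ and at least $1$ outside $K$. So, for some $\eps>0$,
\begin{equation}\label{room}
\varphi-\eps\ge l\ \text{ on }B,\qquad \varphi-3\eps\ge\min_iv_i\ \text{ on }Q\setminus B.
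\end{equation}
Consider the bounded continuous function
\[
w:=\eps+\min\{\varphi-2\eps,\,v_1,\dots,v_n\}.
\]
Outside $B$, and in particular at time $T$, we have $w=\eps+\min_iv_i\le\varphi-2\eps$. Together with the first inequality in \eqref{room}, this gives $w\ge l$ and $w(T,\cdot)\ge g$. We also have
\[
\{\varphi-2\eps<w\}\subset B,\qquad \{w<u\}\cap\{v_i<w\}\subset\{v_i<u\}.
\]
Now $\varphi-2\eps$ is super-harmonic on $B$ by \eqref{ito}, and $v_i$ is super-harmonic on $\{v_i<u\}$. Lemma \ref{lem:min} with $D=\{w<u\}$ shows that $w\in\cV^+$. But $w(z_0)\le\varphi(z_0)-\eps<v^+(z_0)$, a contradiction.

\medskip
\noindent\textbf{Step 2.} \emph{A barrier at the terminal time.}
Fix $x_0\in\R^d$ and $c>g(x_0)$. Since $l(T,x_0)\le g(x_0)$ and $l,g$ are USC, there is $r>0$ such that $l(t,x)\le c$ and $g(x)\le c$ on the cylinder
\[
C:=\{(t,x)\in Q: T-t\le r,\ |x-x_0|\le r\}.
\]
Take a smooth $\beta:\R^d\to[0,2M]$ with $\beta(x_0)=0$ and $\beta(x)=2M$ for $|x-x_0|\ge r$. Its derivatives have compact support, so $\cL\beta$ is bounded. Put
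\[
\psi(t,x):=c+\beta(x)+\lambda(T-t),\qquad \lambda:=\max\big\{2M/r,\ \sup\nolimits_Q\cL\beta\big\}.
\]
Then $\cL\psi\le0$ on $Q$. Also $\psi\ge c$ on $C$ and $\psi\ge c+2M\ge M$ outside $C$, so $\psi\ge l$ and $\psi(T,\cdot)\ge g$. By \eqref{ito}, $\psi\in\cV^+$. Therefore $v^+(T,x_0)\le\psi(T,x_0)=c$, and we let $c\downarrow g(x_0)$.
\end{proof}

\begin{Remark}\label{rem:cantor}
Under the hypotheses of Theorem \ref{Perron}(i), the class $\cV^+$ need not be closed under minima, so the added constant is essential to the argument. Take $T=1$, $b=0$, $\sigma=0$, $l=0$, $g=0$, and consider functions of $t$ alone. Let $N$ be the Cantor set, $f$ the Cantor function and $\delta:=\operatorname{dist}(\cdot,N)$. Let $G_1$ and $G_2$ be the unions of the intervals removed at the odd and the even stages of the construction of $N$, and put
\[
u:=f+\delta+1_N,\qquad v_i:=f+\delta1_{G_i}\le u,\quad i=1,2.
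\]
A non-degenerate interval contained in $\{v_1<u\}=N\cup G_2$ lies in the closure of one component of $G_2$, where $v_1$ is constant. Hence $v_1\in\cV^+$, and likewise $v_2\in\cV^+$. However, $v_1\wedge v_2=f$ is not in $\cV^+$, because $f<u$ everywhere and $f(1)>f(0)$.
\end{Remark}

\subsection{Verification by comparison}

For completeness we also derive \cite[Theorem 2.2]{BS14}. The first step of the proof is the argument of that paper; the second uses Lemma \ref{lem:min}.

\begin{Definition}
Problem \eqref{pde} satisfies \emph{comparison} if every bounded USC viscosity sub-solution lies below every bounded LSC viscosity super-solution.
\end{Definition}

\begin{Theorem}\label{verification}
Suppose that $l$ is USC, $u$ is LSC, $g$ is continuous, and that \eqref{u}, \eqref{l} and comparison hold. Then $v:=v^-=v_*=v^*=v^+$ is the unique bounded continuous viscosity solution of \eqref{pde}. For every $(s,x)\in Q$, the times $\tau^*:=\tau^-(v,s)$ and $\rho^*:=\rho^+(v,s)$ form a saddle point:
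\[
J(s,x,\tau,\rho^*)\le v(s,x)\le J(s,x,\tau^*,\rho)\qquad\text{for all }\tau,\rho\in\cT^{s,x}.
\]
\end{Theorem}

\begin{proof}
\textbf{Step 1.} \emph{The value.}
Let $w\in\cV^+$ and $\rho=\rho^+(w,s)$. The set $\{w\ge u\}$ is closed, so $w(Z_\rho)\ge u(Z_\rho)$ on $\{\rho<T\}$. As $w\ge l$ and $w(T,\cdot)\ge g$, the pay-off of $(\tau,\rho)$ is at most $w(Z_{\tau\wedge\rho})$ for every $\tau$. By \eqref{super},
\begin{equation}\label{upper}
J(s,x,\tau,\rho^+(w,s))\le w(s,x),\qquad w\in\cV^+,\ \tau\in\cT^{s,x}.
\end{equation}
The same reasoning, with the closed set $\{w\le l\}$, gives
\begin{equation}\label{lower}
J(s,x,\tau^-(w,s),\rho)\ge w(s,x),\qquad w\in\cV^-,\ \rho\in\cT^{s,x}.
\end{equation}
Thus $v^-\le v_*\le v^*\le v^+$, while Theorem \ref{Perron} and comparison give $v^+\le v^-$. The common value $v$ is a bounded continuous viscosity solution, and it is unique by comparison.

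\medskip
\noindent\textbf{Step 2.} \emph{The saddle point.}
By \eqref{upper} and \eqref{lower} it suffices to show that $v\in\cV^+\cap\cV^-$. By symmetry, this comes down to showing that $v$ is super-harmonic on the open set $O:=\{v<u\}$.

Write $O$ as an increasing union of open sets $O_j$ with compact closures in $O$. Choose $\eps_j\in(0,1/j)$ with $v+2\eps_j\le u$ on $\overline{O_j}$. Since $v=v^+$ is continuous, a finite subcover gives $v_1,\dots,v_n\in\cV^+$, depending on $j$, with $\min_iv_i<v+\eps_j$ on $\overline{O_j}$. Put $w_j:=\eps_j+\min_iv_i\ge v$. On $O_j$ we have $w_j<v+2\eps_j\le u$, so $O_j\cap\{v_i<w_j\}\subset\{v_i<u\}$. By Lemma \ref{lem:min}, $w_j$ is super-harmonic on $O_j$. Also $w_j\to v$ pointwise on $O$.

Let $Z$ stay in $O$ during $[\tau_1,\tau_2)$, and set $\theta_j:=\tau_2\wedge\inf\{t\in[\tau_1,T]:Z_t\notin O_j\}$. For $\tau_1\le t<\tau_2$, the compact set $\{Z_q:\tau_1\le q\le t\}$ lies in some $O_j$, so $\theta_j\uparrow\tau_2$. Letting $j\to\infty$ in
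\[
\E[v(Z_{\theta_j})\,|\,\cF_{\tau_1}]\le\E[w_j(Z_{\theta_j})\,|\,\cF_{\tau_1}]\le w_j(Z_{\tau_1})
\]
gives \eqref{super} for $v$ on $\{Z_{\tau_1}\in O\}\in\cF_{\tau_1}$. On the complement $\tau_2=\tau_1$, and \eqref{super} is trivial.
\end{proof}

\section{Optimal stopping and the single obstacle problem}

Optimal stopping corresponds to $u\equiv+\infty$ and $\rho\equiv T$, with $F[\varphi]=\min\{-\cL\varphi,\varphi-l\}$. Let $l$ be USC and let $M$ bound $|l|$ and $|g|$. Then \eqref{u} holds with $v\equiv M$, and the proof of Theorem \ref{Perron}(i) is unchanged. For part (ii), the reflected problem has lower obstacle $-\infty$, so the requirements on that obstacle in Steps 1 and 2 are void. Only the boundedness of $v^-$ from above needs a different reason, and \eqref{lower} with $\rho=T$ gives $v^-\le M$. Hence Theorems \ref{Perron} and \ref{verification} hold in this case too, with $v(s,x)=\sup_\tau J(s,x,\tau,T)$ and optimal stopping time $\tau^-(v,s)$.

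\begin{thebibliography}{10}

\bibitem{BS12}
E.~Bayraktar and M.~S\^{\i}rbu, \emph{Stochastic Perron's method and verification without smoothness using viscosity comparison: the linear case}, Proc. Amer. Math. Soc. \textbf{140} (2012), 3645--3654.

\bibitem{BS13}
E.~Bayraktar and M.~S\^{\i}rbu, \emph{Stochastic Perron's method for Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim. \textbf{51} (2013), 4274--4294.

\bibitem{BS14}
E.~Bayraktar and M.~S\^{\i}rbu, \emph{Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games}, Proc. Amer. Math. Soc. \textbf{142} (2014), 1399--1412. Statements are numbered as in arXiv:1112.4904.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. (N.S.) \textbf{27} (1992), 1--67.

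\bibitem{Ishii}
H.~Ishii, \emph{Perron's method for Hamilton--Jacobi equations}, Duke Math. J. \textbf{55} (1987), 369--384.

\bibitem{Karandikar}
R.~L. Karandikar, \emph{On pathwise stochastic integration}, Stochastic Process. Appl. \textbf{57} (1995), 11--18.

\bibitem{Peskir}
G.~Peskir, \emph{Optimal stopping games and Nash equilibrium}, Theory Probab. Appl. \textbf{53} (2009), 558--571.

\bibitem{Rokhlin}
D.~B. Rokhlin, \emph{Verification by stochastic Perron's method in stochastic exit time control problems}, J. Math. Anal. Appl. \textbf{419} (2014), 433--446. Statements are numbered as in arXiv:1310.8411.

\bibitem{Sirbu}
M.~S\^{\i}rbu, \emph{Asymptotic Perron's method and simple Markov strategies in stochastic games and control}, SIAM J. Control Optim. \textbf{53} (2015), 1713--1733.

\bibitem{SV}
D.~W. Stroock and S.~R.~S. Varadhan, \emph{On degenerate elliptic-parabolic operators of second order and their associated diffusions}, Comm. Pure Appl. Math. \textbf{25} (1972), 651--713.

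\end{thebibliography}

\end{document}
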